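\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tq}{\tilde q}

\title{\large\bf Robust control invariant sets without inner approximations:\\ Open sets of constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the largest robust control invariant set (RCIS) of a typical discrete-time nonlinear system can be approximated from the inside by the usual means: adding a small margin, sampling the input set, or searching for a set with a finite description. We show that each of these fails on an open set of systems. First, for any numbers $m,p\geq1$ of inputs and disturbances and any state dimension $n\geq m+2p$, we construct a smooth input and disturbance affine system with box constraints whose largest RCIS fills as large a fraction of the state box as desired. This set becomes empty if an arbitrarily small additive margin is required, or if the input is restricted to a countable set, even after the constraints are relaxed by any factor prescribed in advance. All systems close to this one in the Lipschitz norm, with the same $n$, $m$ and $p$, have the same properties. Next, for three states, one input and one disturbance, we construct a $C^2$-open set of such systems for which no nonempty RCIS is semialgebraic, or definable in any o-minimal structure. Both open sets contain polynomial systems. The cause is a pinch of the invariant set that survives perturbation.
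\end{abstract}

\noindent{\bf Keywords:} Nonlinear systems; Invariant sets; Inner approximation; Genericity; Quantized control; Semialgebraic sets.

\section{Introduction}\label{sec:intro}

Robust control invariant sets (RCISs) are the basic certificates of constraint satisfaction for uncertain systems \cite{blanchini}. The largest RCIS consists of the states from which some controller can respect the constraints forever, whatever the disturbance does. It can be approached from the outside by dynamic programming \cite{bertsekas}. An outer approximation is in general not invariant, however, so controller design needs an invariant set that lies inside.

For nonlinear systems, such sets are usually sought in three ways. The first is to demand invariance for the enlarged dynamics $f(x,u,w)+\varepsilon\mathbb{B}$, so that the margin $\varepsilon$ absorbs the discretization error. Decardi-Nelson and Liu \cite{dnl} take this route in their graph algorithm, with the aim of treating general systems without contractivity or prior knowledge of the set. Related margins appear in \cite{liliu,liniger}. The second is to pass to a finite abstraction with finitely many input values \cite{rwr}. The third is to search among sets with a finite description, such as polytopes or unions of boxes \cite{fiacchini,bravo}. In each case one would like to know that the method eventually finds most of the largest RCIS.

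For controllable linear systems, Rungger and Tabuada \cite[Theorem~3]{rt} proved a result of this kind: every RCIS for slightly tightened state and input constraints is recovered once $\varepsilon$ is small. Their disturbance set need not have an interior. For nonlinear systems, the robust completeness theorems of Li and Liu \cite{liliu} and of Liu \cite{liu} guarantee success provided that the problem is solvable with a positive margin. Some proviso is needed, as shown by the computability analysis of Collins \cite{collins}; see also the examples of zero robustness in predictive control in \cite{grimm}. But the familiar ways of losing the margin, such as an uncontrollable unstable mode or a disturbance bound at exactly its critical value, disappear after a small change of the model or the constraints. It is therefore natural to expect the linear result to extend to generic nonlinear systems.

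This paper shows that it does not. Consider $m\geq1$ inputs, $p\geq1$ disturbances and $n\geq m+2p$ states. Theorem~\ref{thm:one} gives an open set of systems for which the largest RCIS fills nearly all of the state constraint set, while no state can be kept safe with a positive margin or with countably many input values. This remains true when the state and input sets are enlarged, and the disturbance set is shrunk, by any factor fixed in advance. For $n=3$ and $m=p=1$, Theorem~\ref{thm:two} gives a $C^2$-open set on which, in addition, no nonempty RCIS is semialgebraic or, more generally, o-minimal. The latter class of certificates was studied for linear loops in \cite{almagor}. To our knowledge, no open set of controlled systems with either behaviour was known.

The mechanism uses both the control and the disturbance. The disturbance sweeps the next state through two places at which the invariant set is pinched, and the controller has to pass both with one input. The states at which this is only just possible form a pinch of the same shape. The equations that locate the pinch are a nondegenerate square system, so a perturbation moves the pinch without opening it. The idea that a degeneracy can persist by reproducing itself is familiar from Newhouse's work on tangencies \cite{newhouse}, although the mechanism there is different. We also use the classical graph transform, and the fact that an invariant graph loses smoothness when normal expansion is weak compared with tangential expansion \cite{hps}. The versions we need are proved below.

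Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:main} contains the constructions and the proofs. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.} $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\mathbb{B}$ is the closed Euclidean unit ball, and $e_1$ is the first basis vector. A box is a product of nondegenerate compact intervals. The Lipschitz norm $\|\cdot\|_{\rm Lip}$ of a function is the larger of its supremum norm and its Lipschitz constant. The signs $\pm1$ are written $\pm$ in subscripts.

\section{Preliminaries}\label{sec:prelim}

\subsection{System description and problem formulation}

We consider systems
\begin{equation}\label{eq:sys}
x^+=g(x,u,w),\qquad x\in X\subset\R^n,\quad u\in U\subset\R^m,\quad w\in W\subset\R^p,
\end{equation}
where $g$ is continuous and $u$ is chosen before $w$ is known.

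\begin{definition}[Robust control invariant set]
A set $R\subset X$ is an RCIS for $(X,U,W)$ if for each $x\in R$ there is $u\in U$ with $g(x,u,W)\subset R$. Such an input is called \emph{safe} at $x$. The union of all RCISs is denoted by $R_g(X,U,W)$. Requiring $g(x,u,W)+\varepsilon\mathbb{B}\subset R$ instead defines $R_g^\varepsilon(X,U,W)$.
\end{definition}

We do not require $R$ to be closed. Hence, if a controller with arbitrary memory enforces the constraints from some initial state, the states reachable in closed loop form a nonempty RCIS.

Let $X,U,W$ be boxes centred at the origin and let $\rho\geq1$. We call $(\rho X,\rho U,W/\rho)$ the \emph{relaxed constraints}. Every RCIS for $(X,U,W)$ is an RCIS for the relaxed constraints. Systems are defined and compared on $\Omega=\rho X\times\rho U\times W$.

\begin{definition}[Fragile system]\label{def:fragile}
Let $\rho\geq1$ and $0<\nu<1$. System \eqref{eq:sys} is \emph{$(\rho,\nu)$-fragile} if
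\begin{enumerate}[(i)]
\item $R_g(X,U,W)$ contains a finite union of boxes of volume at least $(1-\nu)\operatorname{vol}X$;
\item $R_g(\rho X,U_0,W/\rho)=\emptyset$ for every countable set $U_0\subset\rho U$;
\item $R_g^\varepsilon(\rho X,\rho U,W/\rho)=\emptyset$ for every $\varepsilon>0$.
\end{enumerate}
\end{definition}

We will show that fragile systems can fill a whole neighbourhood of an input and disturbance affine system
\begin{equation}\label{eq:affine}
f(x,u,w)=f_0(x)+Bu+h(x)w .
\end{equation}

\subsection{Sets with a finite description}

\begin{definition}[Tame set]
A subset of $\R^n$ is \emph{tame} if it is definable, with real parameters, in some o-minimal expansion of the real field.
\end{definition}

Semialgebraic sets are tame, and so are sets defined by finite formulas involving polynomials and the exponential function \cite{wilkie}. We use the following facts about a fixed o-minimal structure \cite{vdd,vddm}. Definable sets include the semialgebraic sets and are closed under Boolean operations and projections. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable function on an interval $(0,s_0)$ is $C^2$ near $0$, with definable derivatives; in particular it is convex or concave near $0$.

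\section{Main results}\label{sec:main}

We first study a linear game that describes the dynamics near a pinch. We then embed this game in a system of the form \eqref{eq:affine} and show that the pinch persists. After that we give the strategies of the controller and of the disturbance. The last subsection treats tame sets. Throughout, $m,p\geq1$, $\rho\geq1$ and $\nu\in(0,1)$ are fixed.

\subsection{A linear game}

The state of the game is $q=(\xi,z,y)\in\R^p\times\R^p\times\R^m$. The controller chooses $v\in\R^m$. The disturbance then chooses a sign $b$ and a vector $\omega\in\R^p$, and the next state is
\begin{equation}\label{eq:L}
L_b(q,v,\omega)=(\omega,\ \sigma_b-Vy_b,\ y_b),\qquad \sigma_b=\beta Q(z+b\xi),\quad y_b=v+b\lambda Jy .
\end{equation}
The first lemma supplies the matrices and the ratio $\mu=\beta/\lambda$. Given $C\subset\R^p\times\R^m$, we say that a point $(z,y)$ with $y\neq0$ \emph{has depth $d$} if the closed ball of radius $d|y|$ around it lies in $C$.

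\begin{lemma}\label{lem:cone}
There exist orthogonal matrices $Q\in\R^{p\times p}$ and $J\in\R^{m\times m}$, a matrix $V\in\R^{p\times m}$ with $|V|\leq1$, numbers $\mu>1$, $\alpha\in(0,1)$, $\Theta\geq1$, and a set $C\subset\{(z,y):y\neq0,\ |z|\leq\Theta|y|\}$ invariant under positive scaling, such that:
\begin{enumerate}[(a)]
\item $(-Vy,y)$ has depth $2\alpha$ for every $y\neq0$;
\item for every $(z,y)\in C$ there is a sign $s$ such that $T_s(z,y):=(\mu Qz-sVJy,\ sJy)$ has depth $3\alpha$.
\end{enumerate}
If $m=p=1$, one may take $Q=J=V=1$.
\end{lemma}

\begin{proof}
Let $Q$ and $J$ be block diagonal, made of plane rotations and, in odd dimension, one block equal to $1$. Choose all the angles, together with $\pi$, rationally independent. The $k=mp$ products of an eigenvalue of $Q$ and an eigenvalue of $J$ are then distinct. Thus the invertible operator $V\mapsto Q^\top VJ$ has simple spectrum, and so it has a real cyclic vector $V$, which we scale to $|V|=1$. The matrices $(Q^\top)^tVJ^t$, $1\leq t\leq k$, span $\R^{p\times m}$.

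We work on the cylinder $|y|=1$ and put $\varphi_t(z,y)=|\langle Q^tz,VJ^ty\rangle|$. By the spanning property and compactness, $\frac1k\sum_{t=1}^k\varphi_t\geq c_1|z|$ for some $c_1>0$. The function $\varphi=\frac1k\sum_{t=1}^k(k-t)\varphi_t$ is even in $y$, is $k$-Lipschitz in $z$, and satisfies
\[
\varphi(Qz,Jy)-\varphi(z,y)=\frac1k\sum_{t=1}^k\varphi_t-\varphi_1\geq c_1|z|-\varphi_1 .
\]
First take $\mu=1$, and let $s$ be the sign of $\langle Qz,VJy\rangle$, chosen arbitrarily if this is zero. Then $|Qz-sVJy|^2\leq|z|^2-2\varphi_1+1$. Hence $H=|z|^2-2\varphi$ satisfies
\[
H(T_s(z,y))\leq H(z,y)-2c_1|z|+c_0,\qquad c_0=2k+1 .
\]
Choose $H_0>c_0+\max\{H:|z|\leq\max(1,c_0/c_1)\}$. The set $\{H\leq H_0\}$ is compact, and $\min_sH\circ T_s<H_0$ on it. By compactness, this remains true for some $\mu>1$. Also $H(-Vy,y)<H_0$.

Let $C$ consist of the positive multiples of the points of $\{H\leq H_0\}$. For $|y|=1$, the points in (a) and (b) lie in a compact set $\{H\leq H_0-c_2\}$ with $c_2>0$, which is contained in the interior of $C$. This gives $\alpha$.
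\end{proof}

We now fix
\[
\theta=\alpha/3,\qquad \tau=\alpha\theta/\mu,\qquad \lambda=8/\theta,\qquad \beta=\mu\lambda ,
\]
so that $\beta>\lambda>24$. Let $\cA$ be the set of $q=(\xi,z,y)$ such that $(z,y)\in C$ and, for some sign $s$,
\begin{equation}\label{eq:A}
|\xi-sz|\leq\tau|y|\quad\text{and}\quad T_s(z,y)\text{ has depth }2\alpha .
\end{equation}
On $\cA$ we have $y\neq0$ and $|\xi|,|z|\leq(\Theta+1)|y|$. The next lemma shows that the disturbance can keep the state in $\cA$, with room to spare, while $|y|$ grows.

\begin{lemma}\label{lem:game}
There is $\delta_1\in(0,1)$ such that:
\begin{enumerate}[(a)]
\item if $(z,y)$ has depth $\alpha$, then for some sign $s$ the ball of radius $\delta_1|y|$ around $(sz,z,y)$ lies in $\cA$;
\item for each $q\in\cA$ and $v\in\R^m$ there is $b$ such that $(\sigma_b-Vy_b,y_b)$ has depth $\alpha$ and $|y_b|\geq8|y|$.
\end{enumerate}
\end{lemma}

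\begin{proof}
(a) Take $s$ from Lemma~\ref{lem:cone}(b). If $\delta_1$ is small in terms of $\alpha,\tau,\mu$, every $(\xi',z',y')$ in the ball has $(z',y')\in C$ and $|\xi'-sz'|\leq2\delta_1|y|\leq\tau|y'|$, and $T_s(z',y')$ has depth $2\alpha$.

(b) Scale so that $|y|=1$, and take $s$ from \eqref{eq:A}. Then $|\sigma_{-s}|\leq\beta\tau=\alpha\theta\lambda$. If $|y_{-s}|\geq\theta\lambda=8$, then $|\sigma_{-s}|\leq\alpha|y_{-s}|$, and $b=-s$ works by Lemma~\ref{lem:cone}(a). Otherwise we use
\[
(\sigma_s-Vy_s,\ y_s)=2\lambda T_s(z,y)+(-\sigma_{-s}-Vy_{-s},\ y_{-s}).
\]
The last term has norm at most $(\alpha+2)\theta\lambda\leq\alpha\lambda$, and $\lambda\leq|y_s|\leq3\lambda$. The ball of radius $4\alpha\lambda$ around $2\lambda T_s(z,y)$ lies in $C$. Hence $b=s$ works.
\end{proof}

\subsection{Construction of the system}\label{sec:construction}

Fix a smooth function $\chi:\R^p\to[0,1]$ equal to $1$ for $|z|\leq1$ and to $0$ for $|z|\geq2$. For $k=2,10$, fix a smooth radial saturation $S_k:\R^p\to\R^p$ with $S_k(z)=z$ for $|z|\leq k$, with $k\leq|S_k(z)|\leq k+1$ for $|z|\geq k$, and with $S_k(z)=(k+1)z/|z|$ for $|z|\geq k+2$. Fix also a smooth function $\ell$ with $\ell(t)=|t|$ for $|t|\geq1$ and $0\leq\ell\leq1$ on $[-1,1]$.

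Let $n\geq m+2p$, and let $N\geq20$ be a large number. The state is $x=(a,z,y,\eta)$, where $a,z\in\R^p$, $y\in\R^m$, and $\eta$ holds any remaining coordinates. Put
\[
\xi=(\ell(a_1)-N,\ a_2,\dots,a_p),\qquad q=(\xi,z,y),\qquad v=u+z_1e_1 .
\]
We replace the quantities in \eqref{eq:L} by the saturated versions
\begin{equation}\label{eq:data}
\begin{aligned}
\sigma_b&=\beta Q\big(S_2(z)+bS_{10}(\xi)\big), & \Delta&=\lambda\chi(\xi)\chi(z)Jy,\\
y_b&=v+b\Delta, & \Gamma_b&=(\sigma_b-Vy_b,\ y_b).
\end{aligned}
\end{equation}
The system $f$ is
\begin{equation}\label{eq:f1}
a^+=w,\qquad (z,y)^+=\frac{\Gamma_++\Gamma_-}{2}+\frac{w_1}{N}\,\frac{\Gamma_+-\Gamma_-}{2},\qquad \eta^+=0 .
\end{equation}
It has the form \eqref{eq:affine}, because $\Gamma_+-\Gamma_-$ does not depend on $u$.

If $n\geq2m+3p$, there is a variant in which $h$ is constant. Its state is $(a,x_+,x_-,\eta')$ with $x_\pm\in\R^p\times\R^m$. In \eqref{eq:data} we use $(z,y)=\vartheta(a_1)x_++(1-\vartheta(a_1))x_-$, where $\vartheta:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. The dynamics are
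\begin{equation}\label{eq:f2}
a^+=w,\qquad x_+^+=\Gamma_+,\qquad x_-^+=\Gamma_-,\qquad (\eta')^+=0 .
\end{equation}
We treat \eqref{eq:f1} and \eqref{eq:f2} together.

To define the constraints, let
\[
r_0=\frac1{8(\Theta+1)},\quad r=\frac{r_0}{\rho\sqrt m},\quad \kappa=\max\Big\{\frac3{\mu-1},\frac{100\rho\lambda}{r}\Big\},\quad M=2\rho\big(\sup|\sigma_\pm|+1\big)+1 .
\]
The box $X$ bounds the absolute value of each coordinate of $a$ by $3\rho N$, of $z$ by $M$, of $y$ by $r$, and of $\eta$ by $1$. In \eqref{eq:f2}, both $x_+$ and $x_-$ are bounded like $(z,y)$, and $\eta'$ like $\eta$. Thus $|y|\leq r_0$ on $\rho X$. We take
\[
U=[-M-1,M+1]^m,\qquad W=[-2\rho N,2\rho N]^p .
\]

The constants $\lambda,\beta,r_0,r,\kappa,M$ do not depend on $N$. We now let $\delta>0$ be small, set $N=1/\delta$, and consider any $g$ with $\|g-f\|_{\rm Lip}\leq\delta$ on $\Omega$. We extend $g-f$ to the whole space by composing it with the nearest point projection onto $\Omega$. Constants in $O(\cdot)$ are independent of $\delta$ and $g$, and $O_L(\delta)$ denotes a function of Lipschitz norm $O(\delta)$. All statements below are made for sufficiently small $\delta$.

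For a sign $b$, \emph{window $b$} is the set of states with $ba_1>0$ and $|\xi|\leq10$. On it, $(q,\eta)$ are isometric affine coordinates, where for \eqref{eq:f2} we put $\eta=(x_{-b},\eta')$. The \emph{core} of a window is its part with $|\xi|,|z|,|y|\leq1$. For $|\omega|\leq9$, the disturbance
\[
w_b(\omega)=\big(b(N+\omega_1),\ \omega_2,\dots,\omega_p\big)\in W/\rho
\]
sends every state into window $b$. Let $q_b^+(x,u,\omega)$ and $\eta_b^+(x,u,\omega)$ be the coordinates of $g(x,u,w_b(\omega))$. For $|y|\leq1$, the function $\Gamma_+-\Gamma_-$ in \eqref{eq:f1} has Lipschitz norm $O(1)$. Therefore, for both systems,
\begin{equation}\label{eq:step}
q_b^+(x,u,\omega)=(\omega,\Gamma_b(x,u))+O_L(\delta)\qquad(|y|\leq1,\ u\in\R^m,\ |\omega|\leq9).
\end{equation}
Up to $O_L(\delta)$, the vector $\eta_b^+$ equals $0$ for \eqref{eq:f1} and $(\Gamma_{-b},0)$ for \eqref{eq:f2}. On a core, the main term of \eqref{eq:step} is exactly $L_b(q,v,\omega)$.

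\subsection{Persistence of the pinch}

In the linear game, the state $0$ with the input $0$ is sent to $0$ for both signs $b$ when $\omega=0$. We first show that this configuration survives in the system $g$.

\begin{lemma}\label{lem:pinch}
There are functions $P_c,v_c,\omega_{cb}=O_L(\delta)$ of $\eta$, for $b,c\in\{\pm1\}$, with the following property. At the state $(P_c(\eta),\eta)$ of window $c$, the choices $v=v_c(\eta)$ and $\omega=\omega_{cb}(\eta)$ give $q_b^+=P_b(\eta_b^+)$ for both signs $b$. If there are no coordinates $\eta$, these functions are constants.
\end{lemma}

\begin{proof}
For $\Pi=(q,v,\omega_+,\omega_-)$, let $\mathcal L\Pi=(L_+(q,v,\omega_+),L_-(q,v,\omega_-))$. This linear map is invertible: if the two outputs are $q_b=(\xi_b,z_b,y_b)$, then
\[
\omega_b=\xi_b,\quad v=\frac{y_++y_-}2,\quad y=\frac{J^\top(y_+-y_-)}{2\lambda},\quad z+b\xi=\frac{Q^\top(z_b+Vy_b)}\beta .
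\]
With the norms $\|q\|=\max(|\xi|,|z|,|y|)$ and $\|\Pi\|=\max(\|q\|,|v|/2,|\omega_+|/2,|\omega_-|/2)$, these formulas give $\|\mathcal L^{-1}(q_+,q_-)\|\leq\frac12\max_b\|q_b\|$.

On the core of window $c$, write $q_b^+=L_b+e_{cb}(\Pi,\eta)$ and $\eta_b^+=k_{cb}(\Pi,\eta)$. Choose $\delta'=O(\delta)$ that bounds $e_{cb}$, its Lipschitz constants in $\Pi$ and in $\eta$, and the Lipschitz constant of $k_{cb}$ in $\eta$. The Lipschitz constant of $k_{cb}$ in $\Pi$ is $O(1)$. We need functions $\Pi_c=(P_c,v_c,\omega_{c+},\omega_{c-})$ such that
\[
\Pi_c(\eta)=\mathcal L^{-1}\Big(P_b\big(k_{cb}(\Pi_c(\eta),\eta)\big)-e_{cb}(\Pi_c(\eta),\eta)\Big)_{b=\pm1}.
\]
Consider the pairs $(\Pi_+,\Pi_-)$ of Lipschitz norm at most $\delta'$, which form a complete space in the supremum metric. For such a pair, the right side is bounded by $\delta'$ and has Lipschitz constant at most $\frac12\delta'(1+O(\delta))$. It depends on the pair with Lipschitz constant $\frac12+O(\delta)$. The contraction principle gives the solution.
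\end{proof}

We call the graph $q=P_c(\eta)$ the \emph{pinch} of window $c$. We measure coordinates from it by setting
\[
\tq=(\tilde\xi,\tilde z,\tilde y)=q-P_c(\eta),\qquad \tq_b^+=q_b^+-P_b(\eta_b^+).
\]
Formula \eqref{eq:step} also holds for $\tq_b^+$. Here the Lipschitz bound is understood in $(u,\omega)$ for each $x$, and in $(x,u,\omega)$ when $x$ ranges over a window. On the core of window $c$, put $\tilde v=v-v_c(\eta)$ and $\tilde\omega=\omega-\omega_{cb}(\eta)$. Subtracting the identity of Lemma~\ref{lem:pinch} gives the sharper estimate
\begin{equation}\label{eq:rel}
\tq_b^+=L_b(\tq,\tilde v,\tilde\omega)+O(\delta)\big(|\tq|+|\tilde v|+|\tilde\omega|\big).
\end{equation}

\subsection{A large invariant set}

Let $K$ be obtained from $X$ by removing the states with $|\xi|\leq2$ that violate
\begin{equation}\label{eq:K}
\kappa|\tilde y|\leq\max(|\tilde\xi|,|\tilde z|).
\end{equation}
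By \eqref{eq:step}, for given $x\in X$, $u$ and $b$ there is exactly one $\omega$ with $|\omega|\leq9$ and $\tilde\xi_b^+=0$. Let $(Z_b,Y_b)$ be the value of $(\tilde z_b^+,\tilde y_b^+)$ at this $\omega$. With the same convention on Lipschitz bounds,
\begin{equation}\label{eq:ZY}
Y_b=y_b+O_L(\delta),\qquad Z_b+VY_b=\sigma_b+O_L(\delta).
\end{equation}
The next lemma shows that the controller only has to attend to these two crossings.

\begin{lemma}\label{lem:K}
The set $K$ is an RCIS for $(X,U,W)$. More precisely:
\begin{enumerate}[(a)]
\item if $x\in X$ and $u\in\R^m$ satisfy
\begin{equation}\label{eq:good}
|Y_b|\leq24\lambda/\kappa\quad\text{and}\quad(\kappa+1)|Y_b|\leq|Z_b|\qquad(b=\pm1),
\end{equation}
then $u\in U$ and $g(x,u,W)\subset K$;
\item every $x\in K$ has an input that satisfies \eqref{eq:good}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:ZY}, $|y_b|\leq25\lambda/\kappa\leq r/(4\rho)$. Hence $|v|\leq1$ and $u\in U$. The coefficients of $\Gamma_+$ and $\Gamma_-$ in \eqref{eq:f1} have absolute values with sum at most $2\rho$. For either system, the choice of $M$ and of the boxes therefore gives $g(x,u,W)\subset X$.

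A successor with $|\xi^+|\leq2$ comes from some $w_b(\omega)$ with $|\omega|\leq3$. Let $\omega_0$ be the parameter at which $\tilde\xi_b^+=0$. By \eqref{eq:step}, $|\tilde\xi^+|\geq|\omega-\omega_0|/2$ and $(\tilde z^+,\tilde y^+)=(Z_b,Y_b)+O(\delta)|\omega-\omega_0|$. So
\[
|\tilde y^+|\leq\Big(\frac1{\kappa+1}+O(\delta)\Big)\max(|\tilde\xi^+|,|\tilde z^+|),
\]
which implies \eqref{eq:K}.

(b) We claim that there are $d\in[0,11]$, vectors $\sigma'_\pm,\Delta'$ and an input $u_0$ such that
\begin{equation}\label{eq:d1}
|\sigma'_+|+|\sigma'_-|\geq2\beta d,\qquad|\Delta'|\leq(\lambda/\kappa+O(\delta))d,
\end{equation}
and such that, for $u=u_0+v'$ with $|v'|\leq d$,
\begin{equation}\label{eq:d2}
Y_b=v'+b\Delta'+O(\delta)d,\qquad Z_b+VY_b=\sigma'_b+O(\delta)d .
\end{equation}
If $x$ is in a core, take $d=\max(|\tilde\xi|,|\tilde z|)$, $\sigma_b'=\beta Q(\tilde z+b\tilde\xi)$, $\Delta'=\lambda J\tilde y$ and $v'=\tilde v$. The claim follows from the triangle inequality, \eqref{eq:K} and \eqref{eq:rel}, since $\tilde\xi_b^+=0$ forces $\tilde\omega=O(\delta)d$. If $x$ is not in a core, take $d=\max(|S_2(z)|,|S_{10}(\xi)|)\geq1$, $\sigma'_b=\sigma_b$, $\Delta'=\Delta$ and $v'=v$. Then \eqref{eq:d2} follows from \eqref{eq:ZY}. Moreover, $\Delta\neq0$ requires $|\xi|,|z|<2$, and in that case \eqref{eq:K} gives $\kappa|y|\leq d+O(\delta)$. This proves the claim.

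If $d=0$, the input $u_0$ works. Otherwise let $d'=O(\delta)d$ bound the errors in \eqref{eq:d2}, and put
\[
s_b=\max(|\sigma_b'|-d',0),\qquad t_b=\frac{s_b}{s_++s_-}.
\]
Here $s_++s_-\geq(2\beta-O(\delta))d>0$. On the ball $|v'|\leq d$, the continuous function $t_-Y_++t_+Y_-$ differs from $v'$ by at most $d$. By Brouwer's theorem it has a zero. At this zero,
\[
|Y_b|=t_b|Y_+-Y_-|\leq t_b\big(2\lambda/\kappa+O(\delta)\big)d .
\]
This gives the first inequality in \eqref{eq:good}. Since $\mu\kappa\geq\kappa+3$, it also gives
\[
|Y_b|\leq s_b\Big(\frac1{\mu\kappa}+O(\delta)\Big)\leq\frac{s_b}{\kappa+2}.
\]
Finally, $|Z_b|\geq|Z_b+VY_b|-|Y_b|\geq s_b-|Y_b|\geq(\kappa+1)|Y_b|$.
\end{proof}

\subsection{Failure of inner approximation}

We now show that an input which can send the state exactly to a pinch is the only input that can be safe.

\begin{lemma}\label{lem:force}
Let $R$ be an RCIS for the relaxed constraints.
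\begin{enumerate}[(a)]
\item No state of $R$ in a window has $\tq\in\cA$.
\item If $u$ is safe at $x\in R$, then for all $u'\in\R^m$, all $|\omega'|\leq1$ and both signs $b$,
\[
|u-u'|\leq\frac2{\delta_1}\,|\tq_b^+(x,u',\omega')| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
States of $R$ in a window have $|\tilde y|\leq2r_0$. By \eqref{eq:step}, a safe input has $|y_b|\leq r_0+O(\delta)$ for both $b$.

(a) Suppose that $x\in R$ has $\tq\in\cA$. Then $|\tilde\xi|,|\tilde z|\leq2(\Theta+1)r_0=1/4$, so $x$ is in a core. Take a safe input and apply Lemma~\ref{lem:game}(b) to $(\tq,\tilde v)$. It gives a sign $b$ for which the last two components $(z',y')$ of $L_b(\tq,\tilde v,\cdot)$ have depth $\alpha$ and $|y'|\geq8|\tilde y|$. Also $|y'|=|y_b|+O(\delta)\leq2r_0$.

Choose $\tilde\omega=sz'$, with $s$ from Lemma~\ref{lem:game}(a). Then $|\tilde\omega|\leq1/4$ and $|\tq|+|\tilde v|+|\tilde\omega|=O(|y'|)$. By \eqref{eq:rel}, the successor has $\tq^+\in\cA$ and $|\tilde y^+|\geq4|\tilde y|$. It lies in $R$, so the argument can be repeated. This contradicts the bound on $|\tilde y|$.

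(b) Put $y'=u-u'$ and suppose the inequality fails. By \eqref{eq:step},
\[
\big|\tq_b^+(x,u,\omega)-(\omega-\omega',-Vy',y')\big|\leq\tfrac12\delta_1|y'|+O(\delta)\big(|y'|+|\omega-\omega'|\big).
\]
Taking $\omega=\omega'$ shows that $|y'|\leq6r_0\leq1$. The point $(-Vy',y')$ has depth $2\alpha$. By Lemma~\ref{lem:game}(a), the choice $\omega=\omega'-sVy'$ with a suitable sign $s$ puts $\tq_b^+$ in $\cA$. This contradicts (a).
\end{proof}

Combining Lemmas~\ref{lem:K} and~\ref{lem:force} gives the first main result.

\begin{theorem}\label{thm:one}
Let $m,p\geq1$, $n\geq m+2p$, $\rho\geq1$ and $0<\nu<1$. There exist boxes $X,U,W$ centred at the origin, a $C^\infty$ system $f$ of the form \eqref{eq:affine}, and $\delta>0$, such that every $g$ with $\|g-f\|_{\rm Lip}\leq\delta$ on $\Omega$ is $(\rho,\nu)$-fragile. If $n\geq2m+3p$, the matrix $h$ can be taken constant.
\end{theorem}

\begin{proof}
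We verify the three parts of Definition~\ref{def:fragile} for the construction of Section~\ref{sec:construction}.

(i) The RCIS $K$ contains $\{x\in X:||a_1|-N|\geq5\}$. This is a union of three boxes, and it omits at most the fraction $4/N\leq\nu$ of $X$.

(ii) Suppose that $R$ is a nonempty RCIS for $(\rho X,U_0,W/\rho)$, with $U_0$ countable. We show that in two steps the disturbance can force uncountably many different inputs. Fix $x^0\in R$ and a safe input $u^0$. For $t\in[5,6]$, let
\[
x^1=g\big(x^0,u^0,w_-(tQ^\top e_1)\big)\in R,
\]
and choose an input $u^1(t)\in U_0$ that is safe at $x^1$. Since $\chi(\xi^1)=0$, we have $\Gamma_-(x^1,u^1)=(\bar z,\bar y)$ with
\begin{equation}\label{eq:bar}
\bar y=u^1+z_1^1e_1,\qquad\bar z=\beta Q\big(S_2(z^1)-\xi^1\big)-V\bar y .
\end{equation}
Safety gives $|\bar y|\leq1$, so $|\bar z|\geq\beta(2-O(\delta))-1>4$. For $|\omega|\leq4$, the state $x^2=g(x^1,u^1,w_-(\omega))$ lies in $R$ and has $q^2=(\omega,\bar z,\bar y)+O(\delta)$. Hence $\chi(z^2)=0$, and
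\begin{equation}\label{eq:third}
\tq_-^+(x^2,u,\omega')=\big(\omega',\ \beta Q(S_2(z^2)-\xi^2)-Vv,\ v\big)+O_L(\delta),\qquad v=u+z_1^2e_1 .
\end{equation}
In the variables $(\omega-S_2(\bar z),\ u+\bar z_1e_1,\ \omega')$, this is a fixed invertible linear map plus a continuous term of size $O(\delta)$. By Brouwer's theorem it has a zero in the unit ball. Choose one for each $t$, and denote the corresponding values of $\omega,u,\omega'$ by $\omega(t),u^2(t),\omega'(t)$. By Lemma~\ref{lem:force}(b), the safe input at $x^2$ must be $u^2(t)$. Thus $u^2(t)\in U_0$.

Since $U_0\times U_0$ is countable, there are two different values of $t$ with the same pair $(u^1,u^2)$. Let $[\,\cdot\,]$ denote the difference between the values of a quantity at these two parameters, and put $d=|[t]|+|[\omega]|+|[\omega']|$. By \eqref{eq:step}, $[\xi^1]=[t]Q^\top e_1+O(\delta d)$, and the other coordinates of $[x^1]$ are $O(\delta d)$. By \eqref{eq:step} and \eqref{eq:bar},
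\[
[x^2]=O(d),\qquad[\xi^2]=[\omega]+O(\delta d),\qquad[z^2]=-\beta[t]e_1+O(\delta d).
\]
Consequently $[v]=-\beta[t]e_1+O(\delta d)$ in \eqref{eq:third}. The left side of \eqref{eq:third} vanishes at both parameters. Its third component gives $[t]=O(\delta d)$, its second then gives $[\omega]=O(\delta d)$, and its first gives $[\omega']=O(\delta d)$. So $d=O(\delta d)$, which is impossible for small $\delta$ because $d>0$.

(iii) Given $\varepsilon>0$, uniform continuity provides a finite set $U_0\subset\rho U$ such that every input in $\rho U$ can be replaced by one in $U_0$ while changing $g$ on $\Omega$ by at most $\varepsilon$. Then $R_g^\varepsilon(\rho X,\rho U,W/\rho)\subset R_g(\rho X,U_0,W/\rho)$, which is empty by (ii).
\end{proof}

\subsection{Three-dimensional systems without tame invariant sets}

When $n=m+2p$, the set $K$ is semialgebraic, so an exact symbolic method might still find it. We now remove this possibility for $n=3$ and $m=p=1$. The idea is that the pinch forces the input on a whole surface of states. On this surface the system behaves like an autonomous planar map, which we are free to design.

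We use \eqref{eq:f1} with $Q=J=V=1$. Let $\varepsilon_0=1/(10(\kappa+2))$. Fix a smooth function $F$ supported in $[0.6,0.8]$, with $\|F\|_{\rm Lip}\leq\varepsilon_0$ and $F_0:=F(0.7)>0$. Fix $\gamma\geq10$ with $\gamma^{-3}\leq F_0/100$, and put
\[
z_*=\gamma^2+20\beta,\qquad\zeta=z+y-z_* .
\]
Choose smooth nondecreasing functions $G_1$ and $G_2$ as follows. The function $G_1$ vanishes on $(-\infty,-2]$, equals $z_*-6\beta+\gamma^2\zeta$ on $[-1,1]$, and is constant on $[2,\infty)$. The function $G_2$ vanishes on $(-\infty,7]$ and equals $2z_*$ on $[8,\infty)$. In \eqref{eq:data} we keep $\sigma_-$ and redefine
\begin{equation}\label{eq:mod}
\begin{aligned}
\sigma_+&=\beta\big(S_2(z)+S_{10}(\xi)\big)+G_1(\zeta)+G_2(\xi),\\
\Delta&=\lambda\chi(\xi)\chi(z)y+\tfrac12\gamma^3\chi(2\xi-6)\chi(\zeta)\big(y-F(\zeta)\big).
\end{aligned}
\end{equation}
The constant $M$ is computed from the new $\sigma_+$, and $\delta$ is chosen last. We assume that $g-f$ extends from $\Omega$ to the whole space with $C^2$ norm and Lipschitz norm at most $\delta$. Since $\Omega$ is a box, this holds for all $g$ in a $C^2(\Omega)$-neighbourhood of $f$. In the coordinates $(\xi,\zeta,y)$, formula \eqref{eq:step} reads
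\begin{equation}\label{eq:step2}
(\xi,\zeta,y)_b^+=(\omega,\ \sigma_b-z_*,\ y_b)+O(\delta)\quad\text{in }C^2 .
\end{equation}

The new terms vanish outside $\cM=\{\zeta>-2\}\cup\{\xi>7\}$, which does not meet the cores. Lemmas~\ref{lem:pinch}, \ref{lem:K}(a) and~\ref{lem:force} therefore keep their proofs, and Lemma~\ref{lem:K}(b) holds on $K\setminus\cM$. Since $|\sigma_-|\leq14\beta$, every successor produced by $w_-(\omega)$ has $\zeta<-2$. Thus the states $x^1$ and $x^2$ in the proof of Theorem~\ref{thm:one} lie outside $\cM$, and parts (ii) and (iii) of Definition~\ref{def:fragile} still hold.

Let $\Sigma=[-1,1]^2$. On the part $D=\{|\xi-3|\leq\frac12,\ (\zeta,y)\in\Sigma\}$ of window $+$, we have
\begin{equation}\label{eq:onD}
\sigma_-=\beta(3-\xi),\qquad\sigma_+-z_*=\beta(\xi-3)+\gamma^2\zeta,\qquad2\Delta=\gamma^3(y-F(\zeta)).
\end{equation}
By the implicit function theorem, the equation $q_-^+(x,u,\omega)=P_-$ can be solved for $(\xi,u,\omega)$ in terms of $\bp=(\zeta,y)\in\Sigma$. Write the solution as $\xi=A(\bp)$ and $u=u^*(\bp)$. Along it, $A-3$, $y_-$ and $\omega$ are $O(\delta)$ in $C^2$. Extend $A$ to $\R^2$ with a bound of the same kind. Let $\cS$ be the surface $\xi=A(\zeta,y)$ in window $+$, which we identify with the $(\zeta,y)$-plane.

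Each curve $\omega\mapsto g(x,u,w_+(\omega))$ with $|y|\leq1$ meets $\cS$ at exactly one point $\pi(x,u)$, and
\begin{equation}\label{eq:pi}
\pi(x,u)=(\sigma_+-z_*,\ y_+)+O(\delta)\quad\text{in }C^2 .
\end{equation}
The forced input defines the planar map
\begin{equation}\label{eq:Phi}
\Phi(\bp):=\pi(\bp,u^*(\bp))=\big(\gamma^2\zeta,\ \gamma^3(y-F(\zeta))\big)+O(\delta)\quad\text{in }C^2(\Sigma).
\end{equation}

We first show that the controller still wins on most of $X$.

\begin{lemma}\label{lem:K2}
The modified system has an RCIS for $(X,U,W)$ that contains $\{x\in X:||a|-N|\geq5\}$.
\end{lemma}

\begin{proof}
We begin with an invariant graph for $\Phi=(\Phi_1,\Phi_2)$. Consider the functions $\psi:\R\to\R$ with $\|\psi\|_{\rm Lip}\leq2\varepsilon_0$ that are constant on $(-\infty,-1]$ and on $[1,\infty)$. Let $e$ be the second component of the error in \eqref{eq:Phi}. For $|\zeta|\leq1$, the point $\Phi(\zeta,\psi(\zeta))$ lies on the graph of $\psi$ exactly when
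\[
\psi(\zeta)=F(\zeta)+\gamma^{-3}\Big(\psi\big(\Phi_1(\zeta,\psi(\zeta))\big)-e(\zeta,\psi(\zeta))\Big).
\]
The right side has Lipschitz norm at most $\varepsilon_0+2\varepsilon_0/\gamma+O(\delta)$. It is a contraction in the supremum metric, with constant $\gamma^{-3}+O(\delta)$. So a solution $\psi$ exists, and $|\psi-F|\leq3\varepsilon_0\gamma^{-3}$ on $\R$.

Let $K'$ be obtained from $K$ by removing the states with $|\xi-3|\leq1$ and $|\zeta|\leq2$, except those in window $+$ that satisfy
\begin{equation}\label{eq:wedge}
|y-\psi(\zeta)|\leq\varepsilon_0\gamma^{-3}|\xi-A(\zeta,y)| .
\end{equation}
The set $K'$ contains the stated part of $X$. On $K'\cap\cM$, the first term of $\Delta$ vanishes and $|\Delta|\leq3\varepsilon_0$. Let $x\in K'$. We look for an input that satisfies \eqref{eq:good} and avoids the newly removed states. Those in window $-$ are always avoided, as noted above.

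\emph{Case 1: $|\sigma_+-z_*|>3$.} By \eqref{eq:step2}, the newly removed states are avoided for every input. If $x\notin\cM$, Lemma~\ref{lem:K}(b) applies. If $x\in\cM$, then either $\zeta>-2$ and $\sigma_++\sigma_-\geq6\beta$, or $\xi>7$ and $\sigma_-\leq-4\beta$. Also $|\Delta|\leq\lambda/\kappa$. So \eqref{eq:d1} and \eqref{eq:d2} hold with $d=1$, and the proof of Lemma~\ref{lem:K}(b) supplies the input.

\emph{Case 2: $|\sigma_+-z_*|\leq3$.} Then $x\in\cM$. By \eqref{eq:pi}, there is a unique $u$ for which $\pi(x,u)$ lies on the graph of $\psi$. Let $\omega_0$ be the parameter of this crossing. The successor under $w_+(\omega)$ has
\[
|y^+-\psi(\zeta^+)|=O(\delta)|\omega-\omega_0|,\qquad|\xi^+-A(\zeta^+,y^+)|\geq|\omega-\omega_0|/2,
\]
so it satisfies \eqref{eq:wedge}. Next, $|y_+|\leq3\varepsilon_0$ and $|y_-|\leq9\varepsilon_0$, whence $|Y_b|\leq10\varepsilon_0=1/(\kappa+2)$. By \eqref{eq:ZY}, condition \eqref{eq:good} holds for each $b$ with $|\sigma_b|\geq2$. This includes $b=+1$.

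It remains to treat $b=-1$ when $|\sigma_-|<2$. In that case $\zeta>-2$ and $|\xi-3|<2/\beta$. It follows that $|G_1(\zeta)-G_1(0)|\leq5$, so $|\zeta|<1$. Since $x\in K'$, the state $x$ lies in $D$ and satisfies \eqref{eq:wedge}. Let $x'$ be the point $(\zeta,\psi(\zeta))$ of $\cS$, and compare $(x,u)$ with $(x',u^*(x'))$. At the latter pair, $Y_-=Z_-=0$.

Let $[\,\cdot\,]$ denote differences between the two pairs, and put $d=|[\xi]|$. From \eqref{eq:wedge} we get $|[y]|\leq2\varepsilon_0\gamma^{-3}d$. Then \eqref{eq:onD} gives $|[\Delta]|\leq\varepsilon_0d$ and $|[\sigma_\pm]|=\beta d$. For both pairs $\pi$ lies on the graph of $\psi$, and $[u]=O(d+|[y_+]|)$. So \eqref{eq:pi} yields $|[y_+]|\leq(2\varepsilon_0\beta+O(\delta))d$. Using $y_-=y_+-2\Delta$ and \eqref{eq:ZY}, we obtain
\[
|Y_-|\leq3\varepsilon_0\beta d,\qquad|Z_-|\geq\beta d/2\geq(\kappa+1)|Y_-| .
\]
Thus \eqref{eq:good} holds, and Lemma~\ref{lem:K}(a) completes the proof.
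\end{proof}

We now show that every RCIS must oscillate at arbitrarily small scales near the fixed point of $\Phi$.

\begin{lemma}\label{lem:wild}
No nonempty RCIS of the modified system for the relaxed constraints is tame.
\end{lemma}

\begin{proof}
Let $R$ be such an RCIS, and let $\Lambda=R\cap\cS$, viewed in the plane. If $u$ is safe at $x\in R$, then $\pi(x,u)\in\Lambda$. If $x=(\xi,\bp)\in R\cap D$, Lemma~\ref{lem:force}(b) shows that a safe input is within $O(|\xi-A(\bp)|)$ of $u^*(\bp)$. Hence
\begin{equation}\label{eq:near}
\Lambda\text{ contains a point within }O(|\xi-A(\bp)|)\text{ of }\Phi(\bp).
\end{equation}
In particular $\Phi(\Lambda\cap\Sigma)\subset\Lambda$. Since $|y|\leq r_0\leq1/16$ on $\Lambda$, formula \eqref{eq:Phi} gives
\begin{equation}\label{eq:corridor}
|y-F(\zeta)|\leq\gamma^{-3}\quad\text{on }\Lambda\cap\Sigma .
\end{equation}
Let $\Sigma_0=[-\frac14,\frac14]^2$. Cutting off the error in \eqref{eq:Phi}, we obtain a map $\Psi:\R^2\to\R^2$ that equals $\Phi$ on $\Sigma_0$ and differs from $\operatorname{diag}(\gamma^2,\gamma^3)$ by $O(\delta)$ in $C^2$. It has a fixed point $\bp_*=(\zeta_*,y_*)=O(\delta)$. In the maximum norm $\|\cdot\|$, it multiplies distances by a factor between $\gamma^2-1$ and $\gamma^3+1$.

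\emph{Step 1: $|y-y_*|\leq|\zeta-\zeta_*|$ on $\Lambda$.} A point of $\Lambda$ that violates this inequality lies in $\Sigma_0$. Its image violates it too, with $|y-y_*|$ at least doubled. This cannot continue, since $y$ is bounded on $\Lambda$. As a consequence, $\Phi$ preserves the sign of $\zeta-\zeta_*$ on $\Lambda\cap\Sigma_0$.

\emph{Step 2: $R$ accumulates at $\bp_*$.} Fix $x^0\in R$ and a safe input $u^0$, and let $x(t)=g(x^0,u^0,w_-(t))\in R$ for $t\in[6,9]$. Because of $G_2$, the value of $\sigma_+-z_*$ at $x(t)$ passes from below $-1$ to above $1$. By \eqref{eq:pi}, there is a continuous input $u(t)$ for which the second component of $\pi(x(t),u(t))$ is $y_*$. For each small $s>0$, the intermediate value theorem gives $t$ with $\pi(x(t),u(t))=(\zeta_*+s,y_*)$. Let $u$ be safe at this $x(t)$. By \eqref{eq:pi} and Step~1, the point $(\zeta,y)=\pi(x(t),u)\in\Lambda$ satisfies
\[
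|\zeta-\zeta_*-s|\leq O(\delta)|y-y_*|\leq O(\delta)|\zeta-\zeta_*| .
\]
Thus $\zeta-\zeta_*\in[s/2,2s]$. The curve $\omega\mapsto g(x(t),u,w_+(\omega))$ lies in $R$. It meets the tangent plane $\mathcal T$ of $\cS$ at $\bp_*$ within distance $O(s^2)$ of this point.

\emph{Step 3: a convex or concave arc.} Suppose that $R$ is tame. Consider the set of $s>0$ for which $R\cap\mathcal T$ has a point with $\zeta=\zeta_*+s$ and $|y-y_*|\leq2s$. This set is definable, and by Steps~1 and~2 it accumulates at $0$. So it contains an interval $(0,s_0]$. After decreasing $s_0$, a definable selection gives an arc in $R\cap\mathcal T$ with plane coordinates $\bp(s)=(\zeta_*+s,y(s))$, where $y$ is $C^2$ and is convex or concave. We have $\bp(s)\to\bp_*$ as $s\to0$. By \eqref{eq:near}, $\Lambda$ contains a point within $O(s^2)$ of $\Psi(\bp(s))$.

\emph{Step 4: iterates of the arc follow the bump of $F$.} Let $(c_1,c_2,c_3,c_4)=(0.6,0.7,0.8,0.9)$, and let $j$ be a large integer. Let $s_i$ be the least $s$ with $\|\Psi^j(\bp(s))-\bp_*\|=c_i$. By expansion these numbers exist, and $s_1<s_2<s_3<s_4\leq(\gamma^2-1)^{-j}$. The points $\bp_i^l=\Psi^l(\bp(s_i))$ satisfy
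\begin{equation}\label{eq:size}
\|\bp_i^l-\bp_*\|\leq(\gamma^2-1)^{l-j}\qquad(0\leq l\leq j).
\end{equation}
Take a point of $\Lambda$ within $O(s_i^2)$ of $\bp_i^1$. For large $j$ it has $\zeta>\zeta_*$. Its orbit under $\Psi$ follows $\bp_i^1,\dots,\bp_i^j$ with error
\[
O\big((\gamma^3+1)^j(\gamma^2-1)^{-2j}\big)=o(1)\qquad(j\to\infty).
\]
By \eqref{eq:size}, this orbit lies in $\Sigma_0$ before time $j$. It therefore stays in $\Lambda$, on the side $\zeta>\zeta_*$, up to time $j$. Step~1 and \eqref{eq:corridor} now show that $\bp_i^j$ has first coordinate $c_i+O(\delta)+o(1)$, and second coordinate within $\gamma^{-3}+O(\delta)+o(1)$ of $F(c_i)$.

For $i=1,2$, put $D_i^l=\det(\bp_{i+1}^l-\bp_i^l,\ \bp_{i+2}^l-\bp_i^l)$. The values $F(c_i)$ are $0,F_0,0,0$, and $\gamma^{-3}\leq F_0/100$. So for small $\delta$ and all large $j$,
\begin{equation}\label{eq:signs}
D_1^j\leq-F_0/20,\qquad D_2^j\geq F_0/20 .
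\end{equation}

\emph{Step 5: contradiction.} By Step~3, $D_1^0$ and $D_2^0$ are both nonnegative or both nonpositive. Taylor's formula at $\bp_i^l$ and \eqref{eq:size} give
\[
D_i^{l+1}=\det\Psi'(\bp_i^l)\,D_i^l+O(\delta)(\gamma^2-1)^{3(l-j)},\qquad0<\det\Psi'\leq\gamma^5+1 .
\]
Since $\gamma^5+1<(\gamma^2-1)^3$, the accumulated errors are bounded by a convergent geometric series. Hence $D_i^j$ is a positive multiple of $D_i^0$ plus $O(\delta)$, uniformly in $j$. For small $\delta$, this contradicts \eqref{eq:signs}.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{thm:two}
Let $n=3$, $m=p=1$, $\rho\geq1$ and $0<\nu<1$. There exist boxes $X,U,W$ centred at the origin, a $C^\infty$ system $f$ of the form \eqref{eq:affine}, and a $C^2(\Omega)$-neighbourhood of $f$, such that every system in this neighbourhood is $(\rho,\nu)$-fragile and has no nonempty tame RCIS for $(\rho X,\rho U,W/\rho)$. In particular, it has no nonempty semialgebraic RCIS for $(X,U,W)$.
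\end{theorem}

\begin{proof}
Take the system given by \eqref{eq:f1} and \eqref{eq:mod}. Lemma~\ref{lem:K2} gives part (i) of Definition~\ref{def:fragile} once $4/N\leq\nu$. Parts (ii) and (iii) were verified after \eqref{eq:step2}. Lemma~\ref{lem:wild} gives the remaining assertion.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

The first example makes the pinch explicit. The second lists consequences for computation. The third is a class of systems in which fragility cannot occur.

\subsection{Example 1}

For $m=p=1$, Lemma~\ref{lem:cone} holds with $\mu=4/3$ and $C=\{y\neq0,\ |z|\leq2|y|\}$. Indeed, on $C$ the better sign gives $|\mu z-sy|\leq\frac53|y|$. The game \eqref{eq:L} becomes
\[
\xi^+=\omega,\qquad y^+=v+b\lambda y,\qquad z^+=\tfrac43\lambda(z+b\xi)-y^+ .
\]
The controller cannot change $y_+-y_-=2\lambda y$, but it can divide this amount between the two signs in proportion to $|\sigma_+|$ and $|\sigma_-|$. If $3|y|\leq\max(|\xi|,|z|)$, this gives $|y_b|\leq|\sigma_b|/4$, and hence $|z^+|\geq3|y^+|$. So the set
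\[
\{3|y|\leq\max(|\xi|,|z|)\}
\]
is invariant. It is a thickened plane, pinched at the origin. At the origin, any input $v\neq0$ lets the disturbance enter $\cA$ and drive $|y|$ to infinity.

\subsection{Example 2}

Take $\rho=100$ and $\nu=0.01$ in Theorem~\ref{thm:two}. Polynomials are dense in $C^2$ on a box, so we may replace $f_0$ and $h$ by polynomials with rational coefficients. The same approximation applies to Theorem~\ref{thm:one}. We obtain a polynomial plant with three states that can be kept safe from at least $99\%$ of its state box. Nevertheless, the following statements hold even if the state and input bounds are multiplied by $100$ and the disturbance bound is divided by $100$.
\begin{itemize}
\item The enlarged system used for inner approximation in \cite{dnl,rt} has no nonempty RCIS for any $\varepsilon>0$.
\item No abstraction with finitely many input values yields a safe controller from any initial state.
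\item No deterministic coder-controller with finite alphabets, as in \cite{tomar}, enforces the constraints at any data rate. Such a device can produce only countably many input values.
\item No nonempty finite union of polytopes or ellipsoids is an RCIS. Neither is any nonempty sublevel set of a polynomial, or of a finite feedforward network with ReLU, logistic or $\tanh$ units, since all of these sets are tame.
\end{itemize}

\subsection{Example 3}

Let $g=f_0(x)+Bu+Ew$, with $f_0$ continuous and $\operatorname{rank}[B\ E]=n$. Let $\rho>1$, and let $R$ be an RCIS for $(X,U,W)$. Take $x'\in R$ with safe input $u'$, and $|x-x'|\leq\varepsilon$. We can write $f_0(x)-f_0(x')=Bv+E\omega$, where $v$ and $\omega$ tend to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$ and all $w\in W/\rho$,
\[
g(x,u'-v,w)=g(x',u',w+\omega)\in R .
\]
Hence $R+\varepsilon\mathbb{B}\subset R_g^\varepsilon(\rho X,\rho U,W/\rho)$, and $g$ is not fragile. This explains why the constructions use fewer input and disturbance channels than states.

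\section{Concluding remarks}\label{sec:concl}

For controllable linear systems, a small relaxation of the constraints buys the margin that inner approximation needs. We have shown that for discrete-time nonlinear systems with $m,p\geq1$ and $n\geq m+2p$, this fails on an open set, for any relaxation factor fixed in advance. The margin hypothesis in completeness theorems therefore cannot be replaced by genericity of the dynamics in these dimensions. For $n=3$ and $m=p=1$, searching for a semialgebraic or o-minimal invariant set also fails on an open set.

The results concern perturbations that keep the numbers of inputs and disturbances fixed. They rule out the stated kinds of certificate and do not assert that the largest RCIS is uncomputable. We do not know whether fragile systems can form an open set when $n=2$, or in continuous time. It would also be useful to have algorithms that locate pinches by solving the equations of Lemma~\ref{lem:pinch} and use a grid only away from them.

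\end{document}
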